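# Beating Move-to-Front without Memory

Claude

*Autonomous unpublished manuscript*

*ABSTRACT: We study the list update rule that moves an accessed item to the front with probability $p$ and otherwise leaves it in place. The rule stores nothing but the list. Assuming that access to the $a$th item costs $a$ and that the operations do not depend on the rule's coin flips, we show that for every $p$ strictly between $1/2$ and $1$ its expected cost is within a factor less than 2 of the off-line optimum. No deterministic rule achieves this. For $p\ge 0.82$ we determine the factor exactly: it is*

$$h(p)=2p^3\Big(\sum_{k\ge1}\sqrt k\,(1-p)^{k-1}\Big)^2 .$$

*Both results extend to insertions and deletions if a new item is moved to the front with probability $1/2$. For a fixed set of items, the same method places the competitive ratio of the BIT algorithm between $1+1/\sqrt2$ and $\sqrt3$, improving both of the previous bounds, $13/8$ and $7/4$.*

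## 1. INTRODUCTION

Sleator and Tarjan [12] proved that the move-to-front rule costs at most twice as much as any other algorithm for maintaining a linear list. No deterministic on-line rule has a smaller factor. Randomized rules can do better, but all those known to do so attach extra information to each item, such as a bit, a counter, or a pointer. They thus give up a chief attraction of move-to-front, transpose, and the other classical *memoryless* rules, which decide what to do from the position of the accessed item alone.

The inequality of Sleator and Tarjan contains two negative terms that are usually discarded. One counts the free exchanges made by the competing algorithm. The other counts the operations, and looks negligible when the list is long. We ask whether a memoryless rule can turn this slack into a factor below 2. It can: it suffices to skip the move to the front now and then, at random. To our knowledge this is the first memoryless rule shown to beat the factor 2. The improvement cannot be seen by the customary method of examining two items at a time. It comes from an amortized form of the Hilbert-type inequality used in the average-case analysis of move-to-front.

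In Section 2 we prove an amortized inequality for a class of randomized rules on a fixed set of items, and apply it to the memoryless rule and to BIT. In Section 3 we give lower bounds. One of them shows that our analysis of the memoryless rule is exact when the probability of moving is at least $0.82$; at $0.82$ the factor is $1.9367\ldots$. In Section 4 we allow insertions and deletions. Section 5 says what remains open.

## 2. RANDOMIZED SELF-ORGANIZING LISTS

We use the cost model of [12]. Until Section 4 the list holds a fixed set of $n$ items, and $s$ is a sequence of $m$ accesses. An access to the item in position $a$ costs $a$. That item may then be advanced without charge, by *free* exchanges with its predecessors. Every other exchange of neighbors is *paid* and costs 1.

For an algorithm $A$, we write $C_A(s)$ for its cost apart from paid exchanges, $X_A(s)$ for its number of paid exchanges, and $F_A(s)$ for its number of free exchanges. Clearly $F_A(s)\le C_A(s)$. For a randomized rule $R$ that makes no paid exchanges, $C_R(s)$ denotes the expected cost. The sequence $s$ and the moves of the competitor $A$ are fixed independently of $R$'s random choices.

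We call $R$ *$c$-competitive* if $C_R(s)\le c\,(C_A(s)+X_A(s))+b$ for all $n$, $s$ and $A$, where $b$ depends only on $R$ and $n$. The *competitive ratio* of $R$ is the infimum of such $c$. We are interested in two rules.

*Random move-to-front* ($\mathrm{RMF}_p$, $0<p\le1$). Move the accessed item to the front with probability $p$. Leave it in place with probability $q=1-p$. The case $p=1$ is move-to-front (MF).

*BIT.* Give each item an independent, uniformly random bit. On an access, complement the item's bit, and move the item to the front if the bit becomes 1.

Theorem 1 of [12] states that

$$C_{\mathrm{MF}}(s)\le 2C_A(s)+X_A(s)-F_A(s)-m$$

when the two lists start out equal. Karp and Raghavan observed that no deterministic rule has ratio below 2 (see [10]), and Irani [10] gave the first randomized rule that does. Reingold, Westbrook, and Sleator [11] introduced BIT and proved it $7/4$-competitive. They reached $\sqrt3$ with a more elaborate counter. Albers and Mitzenmacher [1] showed that the ratio of BIT is at least $13/8$. The COMB algorithm [2] is $8/5$-competitive, and no on-line rule has ratio below $3/2$ [13].

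For $\mathrm{RMF}_p$ the known results are negative. Its ratio is at least $1/p$, so a fair coin gains nothing over MF; see Garefalakis [8] and Borodin and El-Yaniv [5, Chapter 2]. A biased coin appears to be no better. The usual method of analysis, which goes back to Bentley and McGeoch [4], charges each pair of items one unit whenever its rear member is accessed. On repetitions of $xy^L$ with $L$ large, the fixed order $y,x$ is charged 1 per repetition, while $\mathrm{RMF}_p$ is charged nearly $1+p\cdot(1/p)=2$. So that method cannot give a factor below 2 for any $p$.

More is known about memoryless rules when the accesses are independent and identically distributed. Chung, Hajela, and Seymour [6] used Hilbert's inequality to show that the asymptotic expected cost of MF is at most $\pi/2$ times that of the best fixed list. An example of Gonnet, Munro, and Suwanda [9] shows that this is tight. Coester [7] showed that transpose asymptotically costs at most 1 more per access than the best fixed list. We borrow from [6] the idea of exploiting the whole list at once. The new difficulty is that the sequence is arbitrary and the competitor rearranges its list.

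We treat our two rules as members of one family, a form of the counter and Markov rules of [8, 11].

*Age rule.* Let $r_1\ge r_2\ge\cdots$ be a probability distribution on the positive integers with finite mean. Give each item an independent *age* drawn from $r$. When an item of age $k$ is accessed, then with probability $r_{k+1}/r_k$ it stays in place and its age becomes $k+1$. Otherwise it moves to the front and its age becomes 1.

An access preserves the distribution $r$, so at all times the ages are independent with distribution $r$. The choice $r_1=r_2=1/2$ gives BIT. The choice $r_k=pq^{k-1}$ gives $\mathrm{RMF}_p$, for which the ages are needed only in the analysis. For $i,j\ge1$ define the weights

$$w_{ij}=(r_i-r_{i+1})\,r_j\ \ge 0 .$$

The sum $\kappa=\sum w_{ij}\,ij$ is the mean of $r$.

THEOREM 1.
*Let $R$ be an age rule. Choose any positive numbers $\lambda_{ij}$, and put*

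$$\alpha_{ij}=\frac{i}{\lambda_{ij}}+j\lambda_{ij},\qquad
\beta_{ij}=\begin{cases}ij&\text{if }\lambda_{ij}=1,\\ ij\,(\lambda_{ij}+1/\lambda_{ij})&\text{otherwise.}\end{cases}$$

*Suppose that $\alpha=\sum w_{ij}\alpha_{ij}$ and $\beta=\sum w_{ij}\beta_{ij}$ are finite. Then for any algorithm $A$, any access sequence $s$, and any two initial lists,*

$$C_R(s)\le\alpha\,\big(C_A(s)-F_A(s)\big)+\beta\,\big(F_A(s)+X_A(s)\big)+\kappa n^2 .$$

*In particular, $R$ is $\max(\alpha,\beta)$-competitive.*

PROOF.
We first express the expected cost of an access in terms of the sequence alone. Let the *stamp* $\tau_k(x)$ be the time of the $k$th most recent access to $x$. If $x$ has had fewer than $k$ accesses, let $\tau_k(x)$ be the negative of its initial position in $R$'s list. Different items never share a stamp.

By induction, $R$'s list is always sorted by decreasing $\tau_k(x)$, where $k$ is the age of $x$. (This is the description by "critical requests" of [3].) Put

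$$g_{ij}(x,z)=\#\{k\le i:\ \tau_k(x)>\tau_j(z)\}.$$

Since $r_k=\sum_{i\ge k}(r_i-r_{i+1})$, the probability that $x$ precedes $z$ is $\sum w_{ij}\,g_{ij}(x,z)$. An access to $z$ therefore has expected cost

$$1+\sum_{i,j}w_{ij}\sum_{x\ne z}g_{ij}(x,z).\tag{1}$$

Next we define a potential. Fix $i$ and $j$, and write $\lambda=\lambda_{ij}$. Let $U$ and $V$ be independent and uniform on $(0,1)$. For positive integers $a$ and $b$ put

$$\theta(a,b)=\Pr\big[\,b-V<\lambda(a-U)\,\big].$$

This is nondecreasing in $a$ and nonincreasing in $b$. Because $\sum_{b\ge1}\Pr[b-V<t]=t$ for $t\ge0$, we have

$$\sum_{b\ge1}\theta(a,b)=\lambda\big(a-\tfrac12\big),\qquad
\sum_{b\ge1}\big(1-\theta(b,a)\big)=\frac{a-\frac12}{\lambda}.\tag{2}$$

Let $a_x$ be the position of $x$ in $A$'s list, and define

$$P_{ij}(x,y)=\#\{(k,l):\ k\le i,\ l\le j,\ \tau_k(x)>\tau_l(y)\},$$

$$\Phi_{ij}=\sum_{x\ne y}\theta(a_x,a_y)\,P_{ij}(x,y),$$

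where the sum is over ordered pairs. The potential is $\Psi=\sum w_{ij}\Phi_{ij}$. It lies between 0 and $\kappa n^2$, since $0\le P_{ij}\le ij$. The amortized cost of a step is its expected cost to $R$ plus the change in $\Psi$.

We shall prove three bounds for each pair $(i,j)$.

(a) For an access to the item $z$ in position $a$ of $A$'s list, $\sum_{x\ne z}g_{ij}(x,z)+\Delta\Phi_{ij}\le\alpha_{ij}\,a-2\min(i,j)$.

(b) For a paid exchange by $A$, $\Delta\Phi_{ij}\le\beta_{ij}$.

(c) For a free exchange by $A$, $\Delta\Phi_{ij}\le\beta_{ij}-\alpha_{ij}$.

These imply the theorem. Indeed,

$$\sum_{i,j}w_{ij}\min(i,j)=\sum_{k\le j}r_kr_j\ge\tfrac12,$$

so by (1) and (a) an access has amortized cost at most $\alpha a$. A paid exchange has amortized cost at most $\beta$, and a free exchange at most $\beta-\alpha$. Summing over all steps gives the stated inequality.

We now prove (a), dropping the subscripts on $g$ and $P$. The access shifts the stamps of $z$ by one place and makes $\tau_1(z)$ the largest stamp of all. For each $x\ne z$ this lowers $P(x,z)$ by exactly $g(x,z)$, and raises $P(z,x)$ by at most $j$. Since $g(x,z)\le i$, the left side of (a) is at most

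$$\sum_{x\ne z}\Big[\,i\big(1-\theta(a_x,a)\big)+j\,\theta(a,a_x)\Big].\tag{3}$$

If $a_x$ ranged over all positive integers, this sum would be $\alpha_{ij}(a-\frac12)$, by (2). All its terms are nonnegative, and the missing term with $a_x=a$ is at least $\min(i,j)$. Also $\alpha_{ij}/2\ge\sqrt{ij}\ge\min(i,j)$. Hence (3) is at most $\alpha_{ij}a-2\min(i,j)$.

For (b) and (c), suppose that $A$ moves $z$ from position $a+1$ to $a$, and $y$ from $a$ to $a+1$. Put

$$\delta_b=\theta(a+1,b)-\theta(a,b),\qquad \varepsilon_b=\theta(b,a)-\theta(b,a+1).$$

These numbers are nonnegative, and (2) gives $\sum_b\delta_b=\lambda$ and $\sum_b\varepsilon_b=1/\lambda$. A third item $x$, in position $b$, contributes

$$\delta_b\big(P(y,x)-P(z,x)\big)+\varepsilon_b\big(P(x,z)-P(x,y)\big)\tag{4}$$

to $\Delta\Phi_{ij}$. The pair $y,z$ contributes

$$(\delta_a+\varepsilon_a)\big(P(y,z)-P(z,y)\big).\tag{5}$$

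Each difference in (4) and (5) is at most $ij$, so $\Delta\Phi_{ij}\le ij(\lambda+1/\lambda)$.

If the exchange is free, then $z$ holds the largest stamp. Hence $P(z,x)\ge j$ and $P(x,z)\le ij-i$ for every $x\neq z$. The two differences in (4) are then at most $ij-j$ and $ij-i$ respectively, and the difference in (5) is at most $ij-i-j$. Thus

$$\Delta\Phi_{ij}\le\lambda(ij-j)+(ij-i)/\lambda=ij(\lambda+1/\lambda)-\alpha_{ij}.$$

This proves (b) and (c) for $\lambda\ne1$.

If $\lambda=1$, then $\theta(a,b)$ is 1 for $b<a$ and 0 for $b>a$. So (4) vanishes and $\delta_a+\varepsilon_a=1$. By (5), the change is at most $ij$ for a paid exchange and at most $ij-i-j$ for a free one, as required. □

For MF with $\lambda_{11}=1$, the potential is the number of inversions and the proof is that of [12]. In general, the choice $\lambda_{ij}=1$ looks only at which of two items comes first in $A$'s list. Other choices look at the ratio of their positions. This can lower the charge for accesses, but it raises the charge for exchanges. The term $-F_A(s)$ in the bound for MF is what pays for the increase.

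The inequality of Theorem 1 is linear in $(\alpha,\beta)$. It therefore also holds for any weighted average of the pairs obtained from different choices of the $\lambda_{ij}$.

THEOREM 2.
*If $1/2<p<1$, the competitive ratio of $\mathrm{RMF}_p$ is less than 2. If $0.82\le p\le1$, then $\mathrm{RMF}_p$ is $h(p)$-competitive, where*

$$h(p)=2p^3\Big(\sum_{k\ge1}\sqrt k\,q^{k-1}\Big)^2 .$$

PROOF.
Here $w_{ij}=p^3q^{i+j-2}$. We use two choices of parameters.

The *first choice* is $\lambda_{ij}=1$. It gives $\alpha=\sum w_{ij}(i+j)=2$ and $\beta=\sum w_{ij}\,ij=1/p$.

The *second choice* is $\lambda_{ij}=\sqrt{i/j}$. It gives $\alpha_{ij}=2\sqrt{ij}$, and so $\alpha=h(p)$. It also gives $\beta_{ii}=i^2$ and $\beta_{ij}=\sqrt{ij}\,(i+j)$ for $i\ne j$, so $\beta$ is finite.

Let $1/2<p<1$. Then $h(p)<2$, because $2\sqrt{ij}<i+j$ for $i\ne j$. Also $1/p<2$. Averaging the two choices, with a small positive weight on the second, makes both $\alpha$ and $\beta$ less than 2.

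For the second assertion we show that the second choice has $\beta\le\alpha$ when $q\le0.18$. Grouping terms by $L=i+j$ gives

$$\frac{\beta-\alpha}{p^3}=-1+\sum_{L\ge3}c_L\,q^{L-2},\qquad c_L=\sum_{i+j=L}(\beta_{ij}-\alpha_{ij}).$$

A term of $c_L$ equals $\sqrt{ij}\,(L-2)$ if $i\ne j$, and $i(i-2)$ if $i=j$. Hence

$$c_3=2\sqrt2,\quad c_4=4\sqrt3,\quad c_5=12+6\sqrt6,\quad c_6=3+8\sqrt5+16\sqrt2 .$$

For $L\ge7$ we have $c_L\le L(L-1)(L-2)/2\le105\cdot1.6^{L-7}$. So for $q\le0.18$,

$$\sum_{L\ge3}c_Lq^{L-2}\le2.83q+6.93q^2+26.7q^3+43.6q^4+\frac{105q^5}{1-1.6q}<0.97 .\qquad\square$$

The function $h$ has a simple interpretation. If $K_p$ is the number of trials up to and including the first success, with success probability $p$, then

$$h(p)=2\big(\mathrm E\sqrt{pK_p}\,\big)^2 .$$

It follows that $h$ is nondecreasing. For if $p'<p$, we may realize $K_{p'}$ as a sum of $K_p$ independent copies of $K_{p'/p}$. Then $\mathrm E[\,p'K_{p'}\mid K_p]=pK_p$, and Jensen's inequality gives $h(p')\le h(p)$. Summing the series gives $h(0.82)=1.9367\ldots$.

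THEOREM 3.
*On a fixed set of items, BIT is $\sqrt3$-competitive.*

PROOF.
The only nonzero weights are $w_{21}=w_{22}=1/4$. Take $\lambda_{22}=1$. With $\lambda_{21}=1$ we get $(\alpha,\beta)=(7/4,\,3/2)$, which gives the bound of [11]. With $\lambda_{21}=(1+\sqrt3)/2$ we get

$$(\alpha,\beta)=\Big(\tfrac58(1+\sqrt3),\ \tfrac34(1+\sqrt3)\Big).$$

The average of these pairs, with weights $1/\sqrt3$ and $1-1/\sqrt3$ respectively, is $(\sqrt3,\sqrt3)$. □

## 3. LOWER BOUNDS

The least value of $\alpha$ available in Theorem 1 is $2\sum w_{ij}\sqrt{ij}$. We now show that this value is forced, even by a competitor that never rearranges its list. We use the inverse-square access frequencies of [9], but space the accesses to each item evenly instead of at random.

THEOREM 4.
*The competitive ratio of an age rule is at least $2\sum w_{ij}\sqrt{ij}$. In particular, the ratio of BIT is at least $1+1/\sqrt2$, and the ratio of $\mathrm{RMF}_p$ is at least $h(p)$, with equality if $p\ge0.82$.*

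PROOF.
Name the items $1,\dots,n$, and choose $\phi_1,\dots,\phi_n$ independently and uniformly from $(0,1)$. Access item $z$ at those real times $z^2(\phi_z+t)$, $t=0,1,2,\dots$, that lie in $[0,T]$. With probability 1 no two of these times coincide. The fixed list $1,\dots,n$ costs at most $TH_n+n^2$, where $H_n=\sum_{z\le n}1/z$.

Fix $i$, $j$ and $\phi_z$, and consider an access to $z$ other than its first $j$. The $j$th previous access to $z$ occurred $jz^2$ time units earlier. The number of accesses to another item $x$ in between is the floor or the ceiling of $jz^2/x^2$, and its mean over $\phi_x$ is $jz^2/x^2$. The function $\min(i,\cdot)$ is affine between consecutive integers, so

$$\mathrm E\,g_{ij}(x,z)=\min(i,\ jz^2/x^2).$$

This is nonincreasing in $x$, and its integral over $0<x<\infty$ is $2z\sqrt{ij}$. The part of the integral over $x<1$ is at most $i$, and the part over $x>n+1$ is at most $jz^2/n$. The term $x=z$ is at most $i$. Therefore

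$$\sum_{x\ne z}\mathrm E\,g_{ij}(x,z)\ \ge\ 2z\sqrt{ij}-2i-jz^2/n .$$

Item $z$ has at least $T/z^2-j-1$ such accesses. Summing over $z$, and using (1) and Fatou's lemma, we obtain

$$\liminf_{T\to\infty}\frac{\mathrm E\,C_R(s)}{T}\ \ge\ \sum_{i,j}w_{ij}\big(2\sqrt{ij}\,H_n-4i-j\big),$$

whatever the initial order of $R$'s list. If $R$ is $c$-competitive, the left side is at most $cH_n$. Dividing by $H_n$ and letting $n\to\infty$ gives the bound.

For BIT the bound is $(\sqrt2+2)/2$. For $\mathrm{RMF}_p$ it is $h(p)$, and Theorem 2 supplies the matching upper bound when $p\ge0.82$. □

Since $h$ is nondecreasing and both $h(0.545)$ and $1/0.545$ exceed $1.83$, no choice of $p$ brings the ratio of $\mathrm{RMF}_p$ below $1.83$.

Sleator and Tarjan also considered rules that move an item a fraction $1/d$ of the way to the front. The rule $\mathrm{RMF}_p$ does this in expectation, with $d=1/p$. So does the rule that moves an item from position $k$ to a uniformly random one of the first $k$ positions, with $d=2$. No rule of this kind can match the ratio $8/5$ of COMB.

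THEOREM 5.
*Let $d\ge1$ be a constant. Let $R$ be an on-line rule that makes only free exchanges and that, whatever has happened before, advances an item accessed in position $k$ by $(k-1)/d$ positions in expectation. Then the competitive ratio of $R$ is at least $4(\sqrt2-1)>1.656$.*

PROOF.
Divide the items into a set $Y$ of size $N$ and a set $Z$ of size $M=\lfloor\sqrt2N\rfloor$. A *round* first accesses each item of $Y$ once, always in the same order. It then accesses each item of $Z$ in a run of $L$ consecutive accesses, the order of the runs being reversed from one round to the next.

Each access multiplies the expected number of predecessors of the accessed item by $1-1/d$. So for a suitable $L=O(\log N)$, with probability $1-o(1)$ every run in a given round ends with its item at the front of $R$'s list.

From now on, all quantities are expectations per round, averaged over many rounds, and we omit terms that are $o(N^2)$. A competitor that keeps $Y$ at the rear and applies MF to $Z$ pays $(N+M)^2/2=(1+\sqrt2)^2N^2/2$.

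Let $c_Y$ and $c_Z$ be the costs to $R$ of the accesses to $Y$ and to $Z$. Let $f_{YZ}$ be the number of times an item of $Y$ passes an item of $Z$, and define $f_{YY}$, $f_{ZY}$, $f_{ZZ}$ likewise. By hypothesis $c_Y=d(f_{YY}+f_{YZ})$ and $c_Z=d(f_{ZZ}+f_{ZY})$. Two items pass each other alternately, so $f_{YZ}=f_{ZY}$. Hence

$$c_Y+c_Z=2c_Y-d\,f_{YY}+d\,f_{ZZ}.$$

With probability $1-o(1)$, a round begins with all of $Z$ in front and reverses the order of $Z$. Thus $f_{ZZ}\ge M^2/2=N^2$, and the items of $Z$ contribute $NM$ to $c_Y$.

Any two items of $Y$ are accessed alternately. Let $e_t$ be 1 if the $t$th access to the pair is to its rear member, and let $f_t$ be 1 if that access reverses the pair; otherwise these numbers are 0. Then $e_{t+1}=1-e_t+f_t$. Summing over $t$ and over all pairs gives $c_Y=NM+N^2/2+f_{YY}/2$. Since $f_{YY}\le N^2$,

$$c_Y+c_Z\ \ge\ 2NM+N^2-(d-1)f_{YY}+dN^2\ \ge\ 2(1+\sqrt2)N^2 .$$

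The ratio of the two costs is at least $4/(1+\sqrt2)=4(\sqrt2-1)$. □

## 4. INSERTIONS AND DELETIONS

We turn to the full dictionary problem of [12]. The list is initially empty. Deleting the item in position $a$ costs $a$. Inserting an item into a list of $n$ items costs $n+1$; the item is placed at the rear and may then be advanced by free exchanges.

An insertion should not be treated like an access. Suppose that new items are moved to the front with probability $p_0$, and use a long list as a queue: repeatedly insert an item, access the oldest item $L$ times, and delete it. A competitor that never rearranges its list pays $n+O(L)$ per repetition. Our rule finds about $p_0n$ items in front of the oldest one, and for $1\ll L\ll n$ it pays about $n+p_0n/p$. With $p_0=p$ the factor 2 returns.

We therefore extend $\mathrm{RMF}_p$ by taking $p_0=1/2$. The rule is still memoryless, and its bounds now hold with no additive term.

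THEOREM 6.
*Let $1/2<p<1$, and let $\mathrm{RMF}_p$ move each inserted item to the front with probability $1/2$. There is a constant $c<2$, depending only on $p$, such that for any algorithm $A$ and any sequence $s$ of accesses, insertions, and deletions applied to an empty list,*

$$C_{\mathrm{RMF}_p}(s)\le c\,\big(C_A(s)+X_A(s)\big).$$

*If $p\ge0.82$, the least such constant is $h(p)$.*

PROOF.
Give an item inserted at time $t$ a fresh age drawn from $r$. Set all its stamps to $t$ if it is moved to the front, and to $-t$ otherwise. The list remains sorted as in the proof of Theorem 1. The ages are independent of the coins used for insertions. So, conditionally on those coins, (1) is the expected cost of accessing or deleting $z$.

We use the potential $\Psi$ given by either of the two choices in the proof of Theorem 2. It starts at zero and is never negative. By (a), (b), and (c), an access in position $a$ of $A$'s list followed by $f$ free exchanges has amortized cost at most $\alpha(a-f)+\beta f$, and a paid exchange has amortized cost at most $\beta$.

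We treat an insertion and the free exchanges that follow it as one step. We shall show that a deletion from position $a$ can be charged at most $\alpha a$, and an insertion into a list of $n$ items at most $\gamma(n+1)$, where

$$\gamma=1+\frac1{2p}+2D,\qquad D=\sum_{i>j}w_{ij}\,ij\,\big(1-1/\lambda_{ij}\big).$$

The inequality of the theorem then holds with $c=\max(\alpha,\beta,\gamma)$. As before, we may average the triples $(\alpha,\beta,\gamma)$ of the two choices.

These bounds suffice. The first choice has $D=0$ and gives the triple $(2,\ 1/p,\ 1+1/(2p))$, whose last two entries are less than 2. For the second choice, $1-\sqrt{j/i}\le(i-j)/i$ when $i>j$, so

$$D\le\sum_{i>j}p^3q^{i+j-2}\,j(i-j)=\frac{q}{p(1+q)^2}.$$

A small positive weight on the second choice makes all three entries less than 2.

If $p\ge0.82$, the second choice alone has $\beta\le\alpha=h(p)$ and

$$\gamma\le1+\frac1{1.64}+\frac{0.36}{0.82\cdot1.18^2}<1.93<h(0.82)\le h(p).$$

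So $c=h(p)$ works. No smaller constant does, since we may insert $n$ items and then use the sequences of Theorem 4.

To bound the charges, we first measure the effect of shifting the other items. Suppose that a gap is opened at position $a$ in $A$'s list of $n$ items, so that the items in positions $a,\dots,n$ each move back by one. We claim that the terms of $\Psi$ involving only these $n$ items change by at most $Dn$ in absolute value. The same then holds when the gap is closed.

If $\lambda_{ij}=1$, then $\Phi_{ij}$ depends only on relative order and is unaffected. The remaining indices come in pairs $(i,j)$, $(j,i)$ with $i>j$, $w_{ij}=w_{ji}$, and $\lambda_{ji}=1/\lambda_{ij}=\mu<1$. For positions $b<b'$ put

$$\eta(b,b')=\Pr\big[\,b-V>\mu(b'-U)\,\big].$$

If $x$ and $y$ are in positions $b<b'$, they contribute

$$P_{ij}(y,x)+\eta(b,b')\,P_{ij}(x,y)+\big(1-\eta(b,b')\big)P_{ji}(y,x)\tag{6}$$

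to $\Phi_{ij}+\Phi_{ji}$. The coefficient of $\eta$ in (6) has absolute value at most $ij$. It is therefore enough to show that the absolute changes in $\eta$ sum to at most $(1-\mu)n$. There are three kinds of pair.

If $b'<a$, nothing changes.

If $b<a\le b'$, then $\eta(b,b')$ falls to $\eta(b,b'+1)$. For fixed $b$ these changes telescope to at most $\eta(b,a)$. Moreover,

$$\sum_{b<a}\eta(b,a)=\mathrm E\max\big(0,\ a-1-\mu(a-U)\big)\le(1-\mu)(a-1).$$

If $a\le b<b'$, then $\eta(b,b')$ rises to

$$\eta(b+1,b'+1)=\Pr\big[\,b-V>\mu(b'-U)-(1-\mu)\,\big].$$

For fixed $b'$ these changes sum over $b$ to at most $1-\mu$, and there are at most $n-a+1$ values of $b'$. This proves the claim.

Now consider the insertion of $z$ into a list of $n$ items. It costs $n+1$, and the shift adds at most $Dn$ to $\Psi$. For each old item $x$, each of $P_{ij}(z,x)$ and $P_{ij}(x,z)$ is 0 or $ij$ with equal probability. So (6) has mean $ij$ for the pair $x,z$, whatever the value of $\eta$. When $\lambda_{ij}=1$, the pair contributes a mean of $ij/2$ to $\Phi_{ij}$. The new terms of $\Psi$ thus have total mean

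$$n\sum_{i,j} w_{ij}\,\frac{ij}2=\frac n{2p}.$$

Finally, consider the deletion of $z$ from position $a$, leaving $n$ items. Since $P_{ij}(x,z)\ge g_{ij}(x,z)$, removing the terms that involve $z$ lowers $\Phi_{ij}$ by at least $\sum_{x\ne z}\theta(a_x,a)\,g_{ij}(x,z)$. Hence $\sum_{x\ne z}g_{ij}(x,z)$ plus this change is at most (3). As for an access, the amortized cost is at most $\alpha a$, apart from the shift.

Closing the gap adds at most $Dn$. We charge this to the latest insertion that raised the size of the list from $n$ to $n+1$. No insertion is charged twice in this way. The total charge to an insertion is therefore at most $n+1+n/(2p)+2Dn\le\gamma(n+1)$. □

## 5. REMARKS

To force the factor 2 on $\mathrm{RMF}_p$ for a single pair, with $1/2<p<1$, one accesses the front item far more often than the rear one. Informally, this cannot be arranged for most pairs of a long list unless the accesses concentrate on its first few positions, and there the term $-m$ matters. Theorems 2 and 3 show that the resulting gain does not fade as the list grows.

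For a competitor that never rearranges its list, $\beta$ drops out of Theorem 1, and the factor is $h(p)$ for every $p$. As $p\to0$, the variable $pK_p$ tends to an exponential variable and $h(p)\to2\,\Gamma(3/2)^2=\pi/2$. Thus $h$ runs from the average-case constant of [6] at one end to the amortized constant of [12] at the other.

We have not determined the competitive ratio of $\mathrm{RMF}_p$ for $1/2<p<0.82$; it is at least $\max(1/p,\,h(p))$ and less than 2. The ratio of BIT is now known to lie between $1.707$ and $1.733$, but its exact value is open. So is the best ratio attainable by a memoryless rule.

## REFERENCES

1. Albers, S., and Mitzenmacher, M. Revisiting the COUNTER algorithms for list update. *Inf. Process. Lett. 64* (1997), 155–160.
2. Albers, S., von Stengel, B., and Werchner, R. A combined BIT and TIMESTAMP algorithm for the list update problem. *Inf. Process. Lett. 56* (1995), 135–139.
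3. Ambühl, C., Gärtner, B., and von Stengel, B. Optimal lower bounds for projective list update algorithms. *ACM Trans. Algorithms 9* (2013); arXiv:1002.2440.
4. Bentley, J.L., and McGeoch, C.C. Amortized analyses of self-organizing sequential search heuristics. *Commun. ACM 28* (1985), 404–411.
5. Borodin, A., and El-Yaniv, R. *Online Computation and Competitive Analysis.* Cambridge University Press, 1998.
6. Chung, F.R.K., Hajela, D.J., and Seymour, P.D. Self-organizing sequential search and Hilbert's inequalities. *J. Comput. Syst. Sci. 36* (1988), 148–157.
7. Coester, C. Transposition is nearly optimal for IID list update. arXiv:2603.10244, 2026.
8. Garefalakis, T. A new family of randomized algorithms for list accessing. In *Proc. 5th European Symposium on Algorithms*, 1997.
9. Gonnet, G.H., Munro, J.I., and Suwanda, H. Exegesis of self-organizing linear search. *SIAM J. Comput. 10* (1981), 613–637.
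10. Irani, S. Two results on the list update problem. *Inf. Process. Lett. 38* (1991), 301–306.
11. Reingold, N., Westbrook, J., and Sleator, D.D. Randomized competitive algorithms for the list update problem. *Algorithmica 11* (1994), 15–32.
12. Sleator, D.D., and Tarjan, R.E. Amortized efficiency of list update and paging rules. *Commun. ACM 28* (1985), 202–208.
13. Teia, B. A lower bound for randomized list update algorithms. *Inf. Process. Lett. 47* (1993), 5–9.
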